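\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\gL}{\mathcal L}
\newcommand{\gR}{\mathcal R}
\newcommand{\gF}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\dif}{\,\mathrm d}
\newcommand{\tO}{\widetilde O}
\newcommand{\hth}{\widehat\theta}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spr}{sp}

\title{Self-Fitted Variance Control Learns a Dirichlet Energy:\\
High-Dimensional Limits for Local Models at Fixed Particle Count}
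\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
DriftLite and FluxLite steer a pretrained diffusion model by choosing the proposal that minimizes the variance of the Feynman--Kac potential over the current particles. The same particles are then reweighted and resampled. We determine the effect of this feedback for local, nondegenerate models, when the dimension tends to infinity and the particle count $N$ is fixed above a threshold. Averaged over time, the fitted control minimizes the \emph{Dirichlet energy} of the potential in place of its variance. To leading order, local statistics of the output do not depend on $N$, and one particle without weights reproduces them. We prove this for continuous refitting and multinomial resampling at a randomized effective-sample-size threshold. For diffusions on a torus, the residual per coordinate need not be small. For discrete diffusions, it must tend to zero subpolynomially. A second theorem identifies the same objective on a fixed time grid, for any unbiased resampler and with no smallness condition, under uniform nondegeneracy. In an explicit discrete example, the population variance minimizer reduces the bias by an arbitrarily large factor, while the self-fitted control increases it by an arbitrarily large factor.
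\end{abstract}

\section{Introduction}

Reward alignment, annealing and guidance all ask for samples from a tilt of a pretrained diffusion model. Feynman--Kac correctors produce them by moving $N$ particles under a proposal and weighting the particles by a potential $g_t$~\cite{skreta,hasan}. The proposal and the potential can be changed together without changing the target path $q_t$. DriftLite~\cite{driftlite} uses this freedom for continuous diffusions, and FluxLite~\cite{fluxlite} uses it for discrete ones. Both take a small linear family of controls $\theta$ and aim to minimize $\Var_{q_t}(g_t^\theta)$.

That variance is unknown, so it is replaced by the variance over the particles being steered. The fit then determines the weights, the weights determine which particles survive, and the survivors determine the next fit. The particle theorem of~\cite{fluxlite} assumes a deterministic control, and that paper leaves particle-dependent controls and adaptive resampling open. The classical theory of adaptive sequential Monte Carlo (SMC) lets $N\to\infty$ in fixed dimension~\cite{bjkt}. Large models are run at the other extreme: the music and image experiments of~\cite{fluxlite} use eight particles.

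We therefore ask:
\begin{center}
\begin{minipage}{0.85\linewidth}\centering\itshape
What does variance control learn from its own particles when the dimension is large?
\end{minipage}
\end{center}
In the regimes that we analyze, it learns the minimizer of a different objective. Resampling keeps the particles closely related, so they differ only through recent noise. Their empirical variance then measures how much $g_t^\theta$ changes under one move of the sampler. This is its Dirichlet energy.

The statement is not a law of large numbers. With $N$ fixed, the empirical covariance stays random, and selection distorts it at leading order through the coefficient being fitted. The proof rests on a symmetry of this closed loop. On the time scale of resampling, reflecting the regressors leaves every weight and every resampling decision unchanged. It also reflects the fitted coefficient about the Dirichlet minimizer.

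\subsection{Contributions}
All results concern local, nondegenerate models of dimension $L\to\infty$, with $N$ fixed and large enough.
\begin{itemize}[leftmargin=1.5em,itemsep=2pt]
\item \textbf{The limit of the closed loop.} Theorem~\ref{thm:main} identifies the time-averaged control and the local statistics of the output. It assumes continuous refitting and multinomial resampling at a randomized threshold. It covers diffusions on a torus, and discrete diffusions whose residual per token vanishes subpolynomially.
\item \textbf{One particle suffices.} Under the same assumptions, an explicit one-particle rule without weights has the same limit (Corollary~\ref{cor:one}).
\item \textbf{Fixed grids.} Theorem~\ref{thm:grid} shows that the empirical objective is approximately a Dirichlet energy for the time-stepping algorithm of~\cite{fluxlite}. It allows any unbiased resampler and needs no small residual, but assumes uniform nondegeneracy and a compact coefficient set.
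\item \textbf{Self-fitting can be worse than no control.} In an explicit model, the intended control nearly removes the bias and the self-fitted control multiplies it by an arbitrary factor (Proposition~\ref{prop:example}).
\end{itemize}
Appendix~\ref{app:related} discusses earlier work.

\section{Preliminaries}

\subsection{Continuous and discrete Feynman--Kac control}

Time runs over $[0,1]$, and $\mu(f)$ denotes the mean of $f$ under $\mu$. We treat two settings together.
\begin{itemize}[leftmargin=2.5em,itemsep=2pt]
\item[(C)] The state space is the torus $\mathbb T^L$. A \emph{move} $e$ is a coordinate, and $\nabla_e$ is the partial derivative. For a fixed smooth noise level $\alpha_t>0$,
\[
\gL_t^\theta f=\sum_e c^\theta_{t,e}\nabla_ef+\tfrac12\alpha_t^2\Delta f,
\qquad
\Gamma_t^\theta(f,f')=\alpha_t^2\sum_e\nabla_ef\,\nabla_ef'.
\]
\item[(D)] The state space is $\mathbb Z_V^L$, with $V$ fixed. A move $e$ is a vector with one nonzero coordinate, and $\nabla_ef(x)=f(x+e)-f(x)$. With jump rates $c^\theta_{t,e}\ge0$,
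\[
\gL_t^\theta f=\sum_e c^\theta_{t,e}\nabla_ef,
\qquad
\Gamma_t^\theta(f,f')=\sum_ec^\theta_{t,e}\nabla_ef\,\nabla_ef'.
\]
\end{itemize}
We call $\Gamma(f):=\Gamma(f,f)$ the \emph{Dirichlet energy} of $f$ at a state. For a vector-valued function $F$, $\Gamma(F)$ is the matrix with entries $\Gamma(F_a,F_b)$.

The coefficient $\theta$ ranges over a compact convex set $\Theta\subset\R^J$, with $J\ge0$ fixed. It enters linearly:
\[
c^\theta=c^0+\sum_{j=1}^J\theta_jc^j,\qquad g^\theta=g^0+\theta\cdot D .
\]
Here $D^j$ is the $q_t$-weighted divergence of $c^j$. The equivalence identities of~\cite{driftlite,fluxlite} say that, for every $\theta\in\Theta$,
\begin{equation}\label{eq:fk}
\partial_tq_t=(\gL_t^\theta)^*q_t+g_t^\theta q_t,\qquad q_t(g_t^\theta)=0 .
\end{equation}
The \texttt{D-VCG} rule of~\cite{fluxlite} has $c^0=0$ and nonnegative coefficients. The case $J=0$ is a sampler with a fixed control.

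\subsection{The self-fitted sampler}\label{sec:sampler}

Fix an atomless law on an interval $[\tau_0,\tau_1]\subset(0,1)$, which may be arbitrarily short. Start $N$ independent particles $X^i$ from $q_0$ with weights $w_i=1/N$, and draw a threshold $\tau$ from this law. At each time $t$, the sampler does the following.
\begin{enumerate}[leftmargin=1.8em,itemsep=1pt]
\item \emph{Fit.} Let $\hth_t$ be the least-norm minimizer over $\Theta$ of the $w$-weighted empirical variance of $g_t^\theta(X_t^i)$.
\item \emph{Move.} Each particle moves with generator $\gL_t^{\hth_t}$, driven by its own noise.
\item \emph{Weight.} The weights follow $\dot w_i=w_i\big(g_t^{\hth_t}(X^i_t)-\sum_jw_jg_t^{\hth_t}(X^j_t)\big)$.
\item \emph{Resample.} When the effective sample size $\mathrm{ESS}=1/\sum_iw_i^2$ reaches $\tau N$, resample multinomially, reset the weights, and draw a fresh independent threshold.
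\end{enumerate}
This is a continuous-time form of Algorithm~1 of~\cite{fluxlite}. The random threshold serves only to rule out tangential crossings in a limit.

\subsection{Local models}

Every object is given for each $L$, and ``bounded'' means uniformly in $L$. A family $(a_{t,e})_e$ of functions is \emph{local} if, for all $m,n\ge0$, the array
\[
\sup_{t,x}\big|\partial_t^m\nabla_{e_1}\cdots\nabla_{e_n}a_{t,e_0}(x)\big|
\]
has a bounded sum whenever one of $e_0,\dots,e_n$ is fixed and the others are summed. A function $f_t$ is local if $(\nabla_ef_t)_e$ is local and $\partial_t^mf=O(L)$ for all $m\ge0$. Examples are smooth finite-range Hamiltonians on graphs of bounded degree, including magnetization, energy and two-point correlation sums. So is $L$ times a smooth function of their per-site averages. A schedule $t\mapsto\theta_t$ is \emph{smooth} if it and each of its derivatives are bounded.

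\begin{assumption}\label{as:local}
The families $c^0,\dots,c^J$ and the functions $g^0,D^1,\dots,D^J$ are local, and $q_0$ is a product measure.
\end{assumption}

\section{Methodology}

\subsection{Dirichlet control}

For a deterministic schedule $\theta^\star$, let $\rho_t$ be the law of the process with generator $\gL^\star_t:=\gL_t^{\theta^\star_t}$, started from $q_0$ and run without weights. Let $P_{s,t}$ be its transition operators. We are interested in schedules that minimize the mean Dirichlet energy of the potential under their own law and rates. Table~\ref{tab:obj} compares this with variance control.

\begin{table}[h]
\centering
\caption{The intended objective and the one learned in Theorem~\ref{thm:main}.}\label{tab:obj}
\smallskip
\begin{tabular}{lll}
\toprule
& Variance control & Dirichlet control\\
\midrule
Objective in $\theta$ & $\Var_{q_t}(g_t^\theta)$ & $\rho_t\big(\Gamma_t^{\theta_t^\star}(g_t^\theta)\big)$\\[3pt]
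Normal equations & $\Cov_{q_t}(g_t^\theta,D_t)=0$ & $\rho_t\big(\Gamma_t^{\theta_t^\star}(g_t^\theta,D_t)\big)=0$\\[3pt]
States compared & two independent samples & two neighbors\\
\bottomrule
\end{tabular}
\end{table}

In the next assumption, $\eps$ is the size of the residual potential per coordinate.

\begin{assumption}[Nondegenerate Dirichlet schedule]\label{as:dir}
There are a smooth schedule $\theta^\star$, a number $\eps=\eps_L\in(0,1]$ and a constant $\kappa>0$ such that $Y_t:=g_t^{\theta^\star_t}/\eps$ is local. With $F:=(Y,D)$, uniformly in $t$,
\begin{equation}\label{eq:dir}
\rho_t\big(\Gamma_t^{\theta^\star_t}(Y_t,D_t)\big)=o(L),
\qquad
\rho_t\big(\Gamma_t^\theta(F_t)\big)\succeq\kappa LI\quad\text{for all }\theta\in\Theta .
\end{equation}
In setting (C), $\eps=1$ and $\Theta$ is the ball of radius $\log L$ about the origin. In setting (D), $\Theta$ does not depend on $L$, the schedule stays a fixed distance inside $\Theta$, and $\eps\to0$ with $\log(1/\eps)=o(\log L)$.
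\end{assumption}

The settings differ because a rate control changes $\Gamma$ and a drift control does not. In (D), the condition $\eps\to0$ makes this change negligible. The total residual $\eps^2L$ still diverges.

\begin{proposition}[Existence]\label{prop:exist}
Suppose Assumption~\ref{as:local} holds, and take $\Theta$ and $\eps$ as in Assumption~\ref{as:dir}. That assumption then holds, with a smaller $\kappa$, in each of these cases.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item In (C): $\Gamma_t((g^0_t,D_t))\succeq\kappa LI$ at every state and time.
\item In (D): some smooth schedule $\theta'$, a fixed distance inside $\Theta$, has $g^{\theta'}=\eps Y'$ with $Y'$ local, and its law $\rho'$ satisfies $\rho'_t(\Gamma_t^\theta((Y'_t,D_t)))\succeq\kappa LI$ for all $t$ and $\theta\in\Theta$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:calculus}.

\subsection{A one-particle rule}\label{sec:one}

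Unlike a variance, a Dirichlet energy can be evaluated at a single state. Let $\mathsf T_{t,x}(\theta')$ be the least-norm minimizer over $\theta\in\Theta$ of $\Gamma_t^{\theta'}(g_t^\theta)(x)$. Fix any $\theta'\in\Theta$. The \emph{one-particle sampler} starts from $q_0$, carries no weight, and uses the coefficient $\mathsf T_{t,x}(\mathsf T_{t,x}(\theta'))$ at state $x$.

In (C) this rule minimizes $|\nabla g_t^\theta(x)|^2$. In (D) it solves two weighted least-squares problems over the neighbors of $x$. It needs the gradients or neighbor values of $g^0$ and $D$.

\section{Theoretical Analysis}

We write $o_P(a)$ for a quantity whose ratio to $a$ tends to zero in probability as $L\to\infty$.

\paragraph{The limit of the closed loop.}

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as:local} and~\ref{as:dir} hold. There is $N_0$, depending only on $\tau_0$ and the constants in these assumptions, such that the sampler of Section~\ref{sec:sampler} satisfies the following for every fixed $N\ge N_0$:
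\begin{equation}\label{eq:main1}
\sup_{t\le1}\Big|\int_0^t(\hth_s-\theta_s^\star)\dif s\Big|=o_P(\eps),
\end{equation}
and, for every local function $f$,
\begin{equation}\label{eq:main2}
\max_{i\le N}\big|f(X_1^i)-\rho_1(f)\big|=o_P(\eps L).
\end{equation}
\end{theorem}

The limit depends on neither $N$ nor the threshold law. Statement~\eqref{eq:main1} concerns time integrals, and we do not claim that $\hth_t$ converges at a fixed time. Statement~\eqref{eq:main2} holds for all particles, so it covers any rule for picking the output.

By~\eqref{eq:fk}, the derivative of $q_t(P_{t,1}f)$ is $\eps\Cov_{q_t}(Y_t,P_{t,1}f)$. The error of the sampler is therefore
\begin{equation}\label{eq:bias}
q_1(f)-f(X_1^i)=\eps\int_0^1\Cov_{q_t}(Y_t,P_{t,1}f)\dif t+o_P(\eps L).
\end{equation}
The integral can be of order $L$, as Section~\ref{sec:example} shows. No fixed number of additional particles reduces it. The proof of the theorem does not use~\eqref{eq:fk}, so~\eqref{eq:main1} and~\eqref{eq:main2} also apply to learned scores that meet the assumptions.

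\begin{corollary}\label{cor:one}
Under Assumptions~\ref{as:local} and~\ref{as:dir}, the one-particle sampler of Section~\ref{sec:one} also satisfies~\eqref{eq:main1} and~\eqref{eq:main2}.
\end{corollary}

The proofs are in Appendix~\ref{app:main}. We cut the run into cycles at the resamplings in which all particles choose the same parent. An inverse-moment bound for Gram matrices controls both the fitted coefficient and the length of a cycle. A rescaled cycle converges to a self-fitted system of Brownian particles, for which the reflection symmetry is exact. Summing over cycles gives the theorem.

\paragraph{Fixed grids.}
Now consider Algorithm~1 of~\cite{fluxlite} on the grid $t_k=kh$. Step $k$ fits $\hth_k\in\Theta$ and multiplies the weights by $\exp(hg_{t_k}^{\hth_k})$. It resamples if $\mathrm{ESS}<\tau N$, and then runs the generator $\gL_{t_k}^{\hth_k}$ for time $h$. The threshold $\tau\in(1/N,1]$ is deterministic. The resampler may be any scheme that gives particle $i$ an expected $Nw_i$ offspring, such as systematic resampling.

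\begin{theorem}\label{thm:grid}
In either setting, suppose Assumption~\ref{as:local} holds and $\Theta$ does not depend on $L$. Put $F=(g^0,D)$. Suppose that $\Cov_{q_0}(F_0)\succeq\kappa LI$ and that $\Gamma_t^\theta(F_t)(x)\succeq\kappa LI$ for all $t$, $x$ and $\theta\in\Theta$. There is a constant $C$ such that the following hold for fixed $h\le1/C$ and $N\ge J+2$, as $L\to\infty$.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item With probability tending to one, every step $k$ resamples all particles to a single state $x_k$.
\item Let $k\ge1$ and $\eta\in(0,1]$. With probability at least $1-C/(N\eta^2)-o(1)$, the empirical variance $\widehat V_k(\theta)$ minimized at step $k$ satisfies
\[
\left|\frac{\widehat V_k(\theta)}{h\,\Gamma_{t_{k-1}}^{\hth_{k-1}}(g_{t_k}^\theta)(x_{k-1})}-1\right|\le\eta+Ch
\qquad\text{for all }\theta\in\Theta .
\]
\end{enumerate}
\end{theorem}

Here additional particles only make the estimate of the Dirichlet energy more accurate. The proof is in Appendix~\ref{app:grid}.

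\section{An Exactly Solvable Benchmark}\label{sec:example}

Fix an integer $K\ge2$. Split $L=n(1+K)$ spins into $n$ blocks of size $1$ and $n$ blocks of size $K$. Let $s\in\{\pm1\}$ denote the product of the spins in a block. For the block sizes $k\in\{1,K\}$, set
\[
(a_1,b_1)=(1,1),\qquad(a_K,b_K)=(-K^{-1/4},K^{-1/2}),\qquad m_k(t)=\tanh\beta_k(t)=\eps a_kt .
\]
The target $q_t$ is the uniform law tilted by the reward $\sum_{\text{blocks}}\beta_k(t)s$. A spin in a block of size $k$ flips at rate
\[
e^{-\beta_k(t)s}-\frac{\theta b_ks}{2k},\qquad\theta\in\Theta=[-\tfrac12,\tfrac12].
\]
At $\theta=0$ this is a Glauber dynamics that is reversible for $q_t$. Let $f$ be the sum of the spins in the blocks of size $1$.

\begin{proposition}\label{prop:example}
Let $\eps\to0$ with $\log(1/\eps)=o(\log L)$, and fix $N\ge N_0(K,\tau_0)$. Run the sampler of Section~\ref{sec:sampler} with each of the three controls below. For every particle $i$, in probability,
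\[
\frac{q_1(f)-f(X_1^i)}{\eps n(1-e^{-2})/2}\longrightarrow
\begin{cases}
1&\text{with no control, }\theta=0,\\[2pt]
(1+K^{1/4})/(1+K)&\text{with the minimizer of }\Var_{q_t}(g_t^\theta),\\[2pt]
(1+K^{1/4})/2&\text{with the self-fitted control.}
\end{cases}
\]
\end{proposition}

\begin{proof}
Without weights, the mean $\mu_k$ of $s$ solves $\dot\mu_k=-2k\cosh(\beta_k)(\mu_k-m_k)+\theta b_k$. Put $d_k(\theta)=\eps a_k-\theta b_k$. The potential in~\eqref{eq:fk} is a sum of centered functions of the block products. Its covariance with $s$ must supply the missing velocity $d_k$. Hence
\[
g_t^\theta=\sum_{\text{blocks}}d_k(\theta)\frac{s-m_k}{1-m_k^2}.
\]
For $\theta'=O(\eps)$, it follows that
\[
\Var_{q_t}(g_t^\theta)=(1+O(\eps))\,n\sum_kd_k(\theta)^2,
\qquad
\Gamma_t^{\theta'}(g_t^\theta)=(1+O(\eps))\,4n\sum_kk\,d_k(\theta)^2 .
\]
Up to $O(\eps^2)$, the two minimizers are $\eps(K-K^{1/4})/(K+1)$ and $\theta^\star:=\eps(1-K^{1/4})/2$.

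All flip rates are eventually at least $1/2$, and the vectors $(a_1,a_K)$ and $(b_1,b_K)$ are linearly independent. So Assumptions~\ref{as:local} and~\ref{as:dir} hold with this $\theta^\star$. They also hold with $J=0$ for each of the two deterministic controls. Finally,
\[
\tfrac{\mathrm d}{\mathrm dt}(m_1-\mu_1)=d_1(\theta)-2\cosh(\beta_1)(m_1-\mu_1).
\]
In each of the three cases this gives $m_1(1)-\mu_1(1)=d_1(\theta)(1-e^{-2})/2+o(\eps)$. Now apply~\eqref{eq:main2}.
\end{proof}

The Dirichlet energy gives a $k$-spin interaction the weight $k$, although errors in it are forgotten at rate about $2k$. The fit thus favors the errors that matter least. Here it even gives the control the wrong sign.

\section{Discussion and Conclusion}

For local models with few particles and a large total residual, variance control fitted on its own resampled particles acts as Dirichlet control. A basis meant for this regime should be judged by its Dirichlet projection and by the bias~\eqref{eq:bias}. A small population variance does not by itself certify an improvement. This does not conflict with the gains reported in~\cite{fluxlite}. Its main benchmarks have at most $256$ coordinates and use hundreds or thousands of particles, and Dirichlet control can itself be a good control.

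The results have several limits. We keep $N$ fixed and give no convergence rates. Theorem~\ref{thm:main} does not cover systematic resampling or a deterministic threshold, and in setting (D) it does not cover a residual of order one per token. Theorem~\ref{thm:grid} covers these cases on a fixed grid, but it identifies only the objective. Locality requires bounded rates, so a masked diffusion must be stopped before its rates diverge. Ridge penalties, damping and unbounded state spaces are not treated.

\appendix

\section{Related Work}\label{app:related}

\paragraph{Fitted proposal control.}
The control families and the variance objective come from~\cite{driftlite,fluxlite}. A related fit based on cumulative weights appears in~\cite{wang}. The closest work is that of Lee et al.~\cite{rcpt}, who show that variance control can overfit a small particle set. They decompose its risk for a fixed target law, bound the error of the unweighted proposal, and calibrate a shrinkage factor. Their decomposition allows a bias in the fitted coefficient. Theorem~\ref{thm:main} computes the bias that resampling feedback produces, and shows that it is the same for all large fixed $N$.

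\paragraph{SMC theory.}
Consistency and central limit theorems for adaptive SMC as $N\to\infty$ are proved in~\cite{bjkt}. Finite-particle bounds for guided generation with given proposals appear in~\cite{fluxlite,golowich,strasman}. The collapse of weights in Theorem~\ref{thm:grid}(a) is the phenomenon of~\cite{bbl}, here for regression residuals.

\paragraph{Borrowed ideas.}
In a neutral population, the covariance of traits is proportional on average to the covariance of mutations~\cite{lynch}. Our particles are not neutral, since selection acts at leading order. The time scale on which it does so is familiar from models of rapid adaptation~\cite{tlk,nh}, and~\eqref{eq:price} is a form of Price's equation~\cite{price}. Sign symmetry of the errors is a classical way to prove that least squares with estimated weights is unbiased~\cite{kakwani}. Selection breaks that symmetry here, which is why we reflect the regressors. Lemma~\ref{lem:local}(b) follows the influence estimates of~\cite[Chapter~I]{liggett}.

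\section{Notation and Local Calculus}\label{app:calculus}

Put $\gR^jf=\sum_ec^j_e\nabla_ef$, so that $\gL^\theta=\gL^\star+(\theta-\theta^\star)\cdot\gR$. Constants $c,C$ do not depend on $L$, and $L$ is large. We write $\tO(a)$ for a quantity bounded by $L^{o(1)}a$. An event is \emph{overwhelming} if its complement has probability $O(L^{-p})$ for every $p$. ``Bracket'' means predictable quadratic variation. We use three standard results.
\begin{itemize}[leftmargin=1.5em,itemsep=1pt]
\item \emph{Freedman's inequality}~\cite{freedman,vdg}. A martingale from $0$ with jumps at most $b$ and bracket at most $v$ satisfies $\PP(\sup|M|\ge a)\le2\exp(-a^2/(2v+2ab))$.
\item \emph{McDiarmid's inequality}~\cite{mcd}. Suppose that changing one of $L$ independent variables changes $f$ by at most $b$. Then $\PP(|f-\E f|\ge a)\le2\exp(-2a^2/(b^2L))$.
\item \emph{The martingale central limit theorem}~\cite[Chapter~VIII]{js}. Consider vector martingales from $0$ whose jumps are bounded by constants tending to $0$. If their brackets at a given time converge in probability to a constant matrix, their values at that time converge to the centered Gaussian with that covariance. If the brackets converge to $u\Sigma$ at every time $u$, the processes converge to Brownian motion with covariance $\Sigma$.
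\end{itemize}

\begin{lemma}\label{lem:local}
Suppose Assumption~\ref{as:local} holds. Let $f,f'$ be local functions and $\theta$ a smooth schedule in $\Theta$.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item The functions $\partial_tf$, $\gR^jf$, $\gL^\theta f$ and $\Gamma^\theta(f,f')$ are local.
\item The function $u_s=P^\theta_{s,t}f_t$ is local on $[0,t]$, uniformly in $t$. The bounds without time derivatives hold for every bounded measurable schedule.
\item The laws for two bounded schedules satisfy $|\rho^\theta_t(f_t)-\rho^{\theta'}_t(f_t)|\le CL\int_0^t|\theta_s-\theta'_s|\dif s$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The operators $\nabla_e$ commute and obey the Leibniz rule. In (D) the rule includes shifts of the argument, which do not change suprema. A derivative of $a_ea'_e$ is therefore bounded by a sum of products of two arrays that share only the index $e$. Sum first over the other indices of the factor that does not contain the fixed index, and then over the rest. This shows that termwise products of local families are local. The sum of a local family is a local function, and $(\nabla_e\nabla_ef)_e$ is a local family. Part (a) follows.

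(b) For a list $E$ of $n\ge1$ moves, apply $\nabla_E$ to $(\partial_s+\gL_s^\theta)u_s=0$. Up to shifts,
\[
(\partial_s+\gL_s^\theta)\nabla_Eu=-\sum_{\emptyset\ne S\subseteq E}\sum_e(\nabla_Sc_e^\theta)\,\nabla_{E\setminus S}\nabla_eu .
\]
Let $A_n(s)$ be the largest sum of $\sup_{s'\ge s,x}|\nabla_Eu_{s'}(x)|$ over lists $E$ with one entry fixed. The maximum principle and the summation used in (a) give
\[
A_n(s)\le A_n(t)+C_n\int_s^t\sum_{m=1}^nA_m(s')\dif s' .
\]
Gr\"onwall's lemma bounds each $A_n$. Time derivatives are then bounded by the equation and (a).

(c) By Duhamel's formula, the difference is $\int_0^t(\theta_s-\theta'_s)\cdot\rho_s^\theta(\gR P^{\theta'}_{s,t}f_t)\dif s$. Now apply (b).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exist}]
(a) Map a bounded schedule $\theta$ to the schedule
\[
\Phi(\theta)_t=-\rho_t^\theta(\Gamma_t(D_t))^{-1}\rho_t^\theta(\Gamma_t(D_t,g_t^0)).
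\]
Its values are bounded by a constant that does not depend on $\theta$. On schedules with this bound, Lemma~\ref{lem:local}(c) gives $|\Phi(\theta)_t-\Phi(\theta')_t|\le C\int_0^t|\theta-\theta'|$. Picard iteration yields a fixed point $\theta^\star$. It is smooth, by repeated use of $\frac{\mathrm d}{\mathrm dt}\rho_t(f_t)=\rho_t((\partial_t+\gL_t^\star)f_t)$. The linear map from $(g^0,D)$ to $(Y,D)$ is bounded and has a bounded inverse, so~\eqref{eq:dir} holds.

(b) Let $\theta^\star_t$ minimize $\theta\mapsto\rho'_t(\Gamma_t^{\theta'_t}(g_t^\theta))$. Then $(\theta^\star-\theta')/\eps$ is a smooth schedule, so $Y$ is local. Replacing $\theta'$ by $\theta^\star$ in the rates and in the law changes the means in~\eqref{eq:dir} by $O(\eps L)=o(L)$, by Lemma~\ref{lem:local}(c).
\end{proof}

\paragraph{Well-posedness.}
Given the particle positions, the centered fitted potential is the residual of a weighted projection onto a closed convex set. It is bounded, and by strong convexity it is locally Lipschitz in the log-weights. The weights are therefore a well-defined nonanticipating function of the particle paths. The sampler is then constructed by Girsanov's theorem in (C) and by thinning in (D). Since $\theta^\star_t$ is feasible, the fitted empirical variance is $O(L^2)$. Thus $|\frac{\mathrm d}{\mathrm dt}\sum_iw_i^2|\le CL$, and
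\begin{equation}\label{eq:gap}
\text{consecutive resamplings are at least $c/L$ apart.}
\end{equation}

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:one}}\label{app:main}

Write $\hth=\theta^\star+\eps\xi$. In both settings $|\xi|=\tO(1)$, and the feasible set for $\xi$ contains a ball about $0$ whose radius tends to infinity. Constants may depend on $N$ unless we say otherwise.

A \emph{lineage} is the ancestral path of a particle. Between resamplings, a local function satisfies
\begin{equation}\label{eq:ito}
\mathrm df_t(X_t^i)=\big[(\partial_t+\gL_t^\star)f_t+\eps\xi_t\cdot\gR f_t\big](X_t^i)\dif t+\mathrm dM_t^{f,i}.
\end{equation}
The martingales $M^{f,i}$ have jumps $O(1)$ and bracket rate $O(L)$. They are orthogonal for different $i$.

\subsection{Cycles and rescaling}

A \emph{collapse} is a resampling in which all particles choose the same parent. Given the past, a resampling is a collapse with probability $\sum_iw_i^N\ge N^{1-N}$. Collapses cut the run into \emph{cycles}. The number $\nu$ of resamplings in a cycle satisfies
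\begin{equation}\label{eq:nu}
\PP(\nu>k)\le e^{-ck}\qquad(k=0,1,\dots).
\end{equation}
Call $(t,x)$ \emph{elliptic} if $\Gamma_t^\theta(F_t)(x)\succeq\frac\kappa2LI$ for all $\theta\in\Theta$. At such a point, define
\[
\Sigma(t,x)=L^{-1}\Gamma_t^{\theta_t^\star}(F_t)(x),\qquad
\xi^\circ(t,x)=-\Sigma_{DD}^{-1}\Sigma_{DY}.
\]
Both are bounded. A cycle is \emph{regular} if it starts at a time $s\le1-L^{-1/7}$ with all particles at a state $x$ such that $(s,x)$ is elliptic. All estimates for a regular cycle are conditional on the past and uniform in $(s,x)$.

For the \emph{initial} cycle, put $s=0$ and $x=X_0^1$. By McDiarmid's inequality, with overwhelming probability $(0,x)$ is elliptic and any given local function varies by $\tO(\sqrt L)$ over the initial particles.

The units of time and space are
\[
\ell=(\eps^2L)^{-1/3},\qquad\delta=(L\ell)^{-1/2}.
\]
Both equal $L^{-1/3+o(1)}$, and $\eps\ell=\delta$. Put $t=s+\ell u$ and $b^i_t=(\partial_t+\gL_t^{\hth_t})F_t(X_t^i)$, and define
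\[
Z^i_u=(Z^i_{Y},Z^i_{D})=\delta\Big[F_t(X_t^i)-F_s(x)-\int_s^tb^1\Big].
\]
Let $\bar Z$ and $\mathsf C$ be the $w$-weighted mean and covariance of the $Z^i$. Between resamplings,
\begin{equation}\label{eq:fast}
\mathrm dZ^i=\beta^i\dif u+\mathrm dM^i,\qquad
\frac{\mathrm dw_i}{\mathrm du}=w_ir_i,\qquad r_i=(1,\xi)\cdot(Z^i-\bar Z).
\end{equation}
Here $\beta^i=\delta\ell(b^i-b^1)$. The $M^i$ are orthogonal martingales with jumps $O(\delta)$ and bracket rates $\Sigma^i=L^{-1}\Gamma^{\hth}(F)(X^i)$. The coefficient $\xi$ minimizes $(1,\xi)^\top\mathsf C(1,\xi)$ over its feasible set. Call the minimum $R$.

We \emph{abort} the cycle as soon as one of the following happens:
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item $|\beta^i|>L^{-1/7}$ for some $i$;
\item $\|\Gamma_t^\theta(F_t)(X^i_t)-\Gamma_s^\theta(F_s)(x)\|>L^{7/8}$ for some $i$ and $\theta\in\Theta$;
\item $t-s=L^{-1/7}$, that is, $u=A:=L^{-1/7}/\ell$.
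\end{enumerate}
Note that $L^{4/21-o(1)}\le A\le L^{4/21}$. Let $T$ be the rescaled time of the first collapse or abort. Before $T$ we have $\frac\kappa4I\preceq\Sigma^i\preceq CI$, with $C$ independent of $N$.

\begin{lemma}\label{lem:spread}
With overwhelming probability, a regular or initial cycle is not aborted by (i) or (ii).
\end{lemma}

\begin{proof}
For a local $f$, let $\spr_t(f)=\max_{i,j}|f_t(X_t^i)-f_t(X_t^j)|$. By~\eqref{eq:nu} and Freedman's inequality, with overwhelming probability $\nu\le\log^2L$ and every $M^{f,i}$ moves by at most $\sqrt L\log L$. The martingale part of~\eqref{eq:ito} along any lineage is then $\tO(\sqrt L)$. All lineages use the same $\xi$, so
\[
\spr_t(f)\le\tO(\sqrt L)+\tO(1)\int_s^t\Big[\spr\big((\partial_t+\gL^\star)f\big)+\sum_j\spr(\gR^jf)\Big].
\]
The functions on the right are local. Iterate four times, and then use the trivial bound $O(L)$. Since $t-s\le L^{-1/7}$, this gives $\spr_t(f)=\tO(\sqrt L+L^{3/7})=\tO(\sqrt L)$. Therefore $|\beta^i|=\delta\ell\,\tO(\sqrt L)=\tO(L^{-1/6})$, which excludes (i).

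By~\eqref{eq:ito}, a local function changes by $\tO(L^{6/7})$ along any lineage during the cycle. The matrix $\Gamma^\theta(F)$ is affine in $\theta$ with local coefficients, and in (C) it does not depend on $\theta$. This excludes (ii).
\end{proof}

\subsection{Moment bounds}

For constants $n\ge2$ and $\Lambda$, and a set $S$ of $n$ particle labels, put
\[
G_S=\Lambda\delta^2I+\sum_{i\in S}z_iz_i^\top,\qquad z_i=Z^i-\frac1n\sum_{j\in S}Z^j,\qquad
\varphi=\sum_{|S|=n}\tr G_S^{-1}.
\]

\begin{lemma}[Inverse Gram matrices]\label{lem:gram}
One can choose $n$ and $\Lambda$, independently of $N$, so that for every stopping time $\sigma$ and every $u>0$,
\[
\E\big[\varphi_{\sigma+u};\ \sigma+u<T,\ \text{no resampling in }(\sigma,\sigma+u]\ \big|\ \gF_\sigma\big]\le C(1+1/u).
\]
\end{lemma}

\begin{proof}
Until the last paragraph, constants do not depend on $n$, $\Lambda$ or $N$. Fix $S$ and write $G=G_S$. Let $\lambda$ be its least eigenvalue, and put $\pi_i=z_i^\top G^{-1}z_i$. Then $\pi_i\le1$ and $\sum_{i\in S}\pi_i\le J+1$.

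Moving $Z^i$ by a vector $y$ changes $G$ by $H=z_iy^\top+yz_i^\top+(1-1/n)yy^\top$. The matrix $\widetilde H=G^{-1/2}HG^{-1/2}$ satisfies
\[
\|\widetilde H\|_F\le2\sqrt{\pi_i}\,|y|\lambda^{-1/2}+|y|^2\lambda^{-1}.
\]
If $|y|\le C\delta$, then $|y|^2/\lambda\le C/\Lambda$. For large $\Lambda$ we get $\|\widetilde H\|\le1/2$, and hence $(I+\widetilde H)^{-1}\preceq I-\widetilde H+2\widetilde H^2$. It follows that
\[
\tr(G+H)^{-1}-\tr G^{-1}\le-2y^\top G^{-2}z_i-\tfrac12y^\top G^{-2}y+(16\pi_i+C/\Lambda)\,|y|^2\lambda^{-2}.
\]
The first term is the differential of $\tr G^{-1}$, and $|G^{-2}z_i|\le\lambda^{-3/2}$. The other two terms bound the jump correction in (D) and the It\^o correction in (C). Using $|\beta^i|\le1$ and the bounds on $\Sigma^i$, the drift of $\tr G^{-1}$ is at most
\[
2n\lambda^{-3/2}-\big(n\kappa/8-C-Cn/\Lambda\big)\lambda^{-2}.
\]
Choose $\Lambda$ and then $n$ so that the expression in parentheses is at least $1$.

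Since $\lambda^{-1}\le\tr G^{-1}\le(J+1)\lambda^{-1}$, the drift is at most $C-c(\tr G^{-1})^2$. Let $v(u)$ be the expectation in the statement with $\tr G^{-1}$ in place of $\varphi$. Killing the process only decreases it. By Jensen's inequality, $v(u')-v(u)\le\int_u^{u'}(C-cv^2)$ for all $u<u'$. Comparison with the Riccati equation gives $v(u)\le C(1+1/u)$. Now sum over $S$.
\end{proof}

Set $N_0=\lceil4n/\tau_0\rceil$ and let $N\ge N_0$. The particles of weight at least $1/(2N)$ carry at least half of the mass. By Cauchy--Schwarz, there are at least $\mathrm{ESS}/4\ge n$ of them. Choosing $S$ among them gives
\begin{equation}\label{eq:lmin}
R\ge(1+|\xi|^2)\lambda_{\min}(\mathsf C),\qquad 2N\lambda_{\min}(\mathsf C)\ge\varphi^{-1}-\Lambda\delta^2 .
\end{equation}
Let $Z^*=\sup_{u<T}\max_i|Z_u^i|$. Since $\xi=0$ is feasible, $R\le(Z^*)^2$. Also $\delta^2(1+|\xi|^2)\le1$. Therefore
\begin{equation}\label{eq:xi}
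1+|\xi|^2\le C\varphi\,(1+Z^*)^2 .
\end{equation}

\begin{lemma}[Cycles are short]\label{lem:short}
For a regular cycle, all moments of $T$ and $Z^*$ are bounded, and
\[
\E\int_0^T|\xi|^{5/4}\dif u\le C.
\]
With overwhelming probability, a regular or initial cycle is not aborted.
\end{lemma}

\begin{proof}
Optimality of $\xi$ and feasibility of $0$ give $\Cov_w(r,\xi\cdot Z_D)\le0$. Hence $\Cov_w(r,Z_Y)\ge R$. Between resamplings,
\begin{equation}\label{eq:price}
\mathrm d\bar Z_Y=\Cov_w(r,Z_Y)\dif u+\sum_iw_i\dif Z_Y^i\ \ge\ R\dif u+\sum_iw_i\dif Z^i_Y .
\end{equation}

\emph{Upper bound on $\int R$.} Consider a regular cycle and let $u\ge1$. Outside an event of probability $C\exp(-cu^{1/8})$, we have $\nu\le u^{1/8}$, and the martingales $M^i$ and $\sum_i\int w_i\dif M^i$ stay below $u^{5/8}$ in norm until time $u\wedge T$. The total drift is at most $(u\wedge A)L^{-1/7}\le u^{1/4}$. Following lineages shows that $|Z^i|\le Cu^{3/4}$ until time $u\wedge T$. Summing~\eqref{eq:price} over the intervals between resamplings then gives
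\begin{equation}\label{eq:Rup}
\int_0^{u\wedge T}R\le Cu^{7/8}.
\end{equation}

\emph{Lower bound on $\int R$.} Call the interval $(j,j+1]$ \emph{successful} if it contains a resampling, or $T\le j+1$, or $\int_j^{j+1}R\ge c$. On the event that the first two alternatives fail, Lemma~\ref{lem:gram} bounds the conditional mean of $\int_{j+1/2}^{j+1}\varphi$. Apply Markov's inequality, Jensen's inequality and~\eqref{eq:lmin}. For small $c$, each interval is then successful with conditional probability at least $1/2$. Outside an event of probability $Ce^{-cu}$, at least $u/4$ of the intervals in $[0,u]$ are successful. If also $T\ge u$, then $\int_0^uR\ge c(u/4-\nu-1)$.

For large $u$, this contradicts~\eqref{eq:Rup}. Hence
\[
\PP(T\ge u)+\PP(Z^*>Cu^{3/4})\le C\exp(-cu^{1/8}).
\]
This bounds all moments. Taking $u=A$ excludes abort (iii).

For the initial cycle, with overwhelming probability $|Z_0^i|=\tO(L^{1/6})$ and $\nu\le\log^2L$. The upper bound at $u=A$ becomes $\tO(L^{1/6}+A^{5/8})=o(A)$, and the lower bound is unchanged. So (iii) is excluded here too. Lemma~\ref{lem:spread} handles the other two aborts.

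\emph{The coefficient.} We first show that $\E\int_0^T\varphi^{3/4}\le C$. Consider the times within one unit of the latest resampling or of the start. By Lemma~\ref{lem:gram} and Jensen's inequality, they contribute at most $C\,\E(\nu+1)\int_0^1u^{-3/4}\dif u$. The remaining times contribute at most $C\int_1^\infty\PP(T>u-1)\dif u$. Both quantities are bounded. Finally,~\eqref{eq:xi} and Young's inequality give $|\xi|^{5/4}\le C\varphi^{3/4}+C(1+Z^*)^{15/2}$.
\end{proof}

\subsection{The reflection symmetry}

\begin{lemma}\label{lem:sym}
Let $\psi:\R^J\to\R^J$ be bounded, continuous and odd. Uniformly over regular cycles, $\E T\ge c$ and
\[
\E\int_0^T\psi\big(\xi_u-\xi^\circ(s,x)\big)\dif u\longrightarrow0 .
\]
\end{lemma}

\begin{proof}
It suffices to treat a sequence of starting points along which $\Sigma(s,x)$ converges to a positive definite matrix $\Sigma$. Let $\xi^\circ=-\Sigma_{DD}^{-1}\Sigma_{DY}$.

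\emph{Step 1: the noise.} We claim that $\int_0^T\|\Sigma^i_u-\Sigma\|\dif u\to0$ in probability. In (C), this follows from rule (ii) and the moment bound on $T$. In (D), the fitted rates add an error $O(\eps)\int_0^T|\xi|\dif u$, which vanishes by Lemma~\ref{lem:short}. This is where $\eps\to0$ is essential.

Continue the $M^i$ after $T$ by independent Brownian motions with covariance $\Sigma$. By the martingale central limit theorem, $(M^i)_{i\le N}$ converges to independent Brownian motions $(W^i)_{i\le N}$ with covariance $\Sigma$.

Let $U$ be the sequence of thresholds, together with the uniform variables that choose parents by inversion of the cumulative weights. The $M^i$ remain martingales with the same brackets if $U$ is revealed at time $0$. The same convergence therefore holds conditionally on any event for $U$ of positive probability. So $(M,U)$ converges to $(W,U)$ with $W$ independent of $U$. By Skorokhod's representation, we may assume that the convergence is almost sure. By Lemma~\ref{lem:short} and Borel--Cantelli, we may ignore aborts.

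\emph{Step 2: the limit system.} Define it by~\eqref{eq:fast} with $\beta=0$, $M=W$ and unconstrained $\xi$, and with the same resampling rule. Its residual vector is $r=(I-\Pi)Z_Y$. Here $\Pi$ is the $w$-orthogonal projection in $\R^N$ onto the span of the constant vector and the $J$ coordinates of $Z_D$. This residual is locally Lipschitz in the log-weights, uniformly in the subspace. So the weight equation has a unique local solution.

Lemma~\ref{lem:gram} applies to Brownian particles with any $\delta>0$. Let $\delta\downarrow0$. Almost surely, the unregularized Gram matrices are then nonsingular at almost every time, and $\sqrt\varphi$ is locally integrable. By~\eqref{eq:xi}, the log-weights stay finite while $\mathrm{ESS}\ge\tau_0N$. If we suppress the next resampling, the solution therefore continues until the ESS reaches $\tau_0N$.

\emph{Step 3: convergence.} We argue by induction over the intervals between resamplings. Suppose that the starting time and the positions $Z^i$ at that time converge. By rule (i), the positions then converge locally uniformly on the interval.

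Since $|r_i|\le\sqrt{R/w_i}$, the log-weights are equi-Lipschitz while they stay bounded. Take a subsequential limit. At almost every time, the limiting covariance is nonsingular. The feasible sets exhaust $\R^J$, so at such a time $\xi$ converges to the unconstrained minimizer. By dominated convergence, the limit solves the equation of Step~2. By uniqueness, the weights converge locally uniformly and $\xi$ converges almost everywhere.

The first passage time of the limiting ESS path is a monotone function of the level, so it has countably many discontinuities. The current threshold is atomless and independent of this path. It is thus almost surely a continuity point, and the next resampling time converges. Almost surely, no uniform variable equals a limiting cumulative weight. So the chosen parents eventually agree with those of the limit. This completes the induction.

It follows that $T$ converges to the first collapse time $T_\infty>0$ of the limit system. By the moment bounds on $T$, we have $\E T\to\E T_\infty\in(0,\infty)$. Likewise, the expectation in the statement converges to $\E\int_0^{T_\infty}\psi(\xi_u-\xi^\circ)\dif u$.

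\emph{Step 4: reflection.} By the definition of $\xi^\circ$, the Brownian motions $W_Y^i+\xi^\circ\cdot W_D^i$ and $W_D^i$ are uncorrelated, and hence independent. Keep the former and change the sign of the latter, for all $i$ at once. Keep $U$ as well. This transformation preserves the law of $(W,U)$.

Put $\widetilde Z=Z_Y+\xi^\circ\cdot Z_D$. Then $r=(I-\Pi)\widetilde Z$, and $\xi-\xi^\circ$ minimizes $a\mapsto\Var_w(\widetilde Z+a\cdot Z_D)$. Changing the sign of $Z_D$ does not change $\Pi$. By uniqueness and induction over the resamplings, the transformed system has the same weights, resampling times, parents and $T_\infty$. It has the same $\widetilde Z$ and the opposite $Z_D$. So $\xi-\xi^\circ$ changes sign at almost every time. Since $\psi$ is odd, the limiting expectation is zero.
\end{proof}

\subsection{Summing over cycles}

Say that the run is \emph{interrupted} when a cycle starting by time $1-L^{-1/7}$ begins at a non-elliptic point or is aborted. Let $\zeta$ be the first such time, with $\zeta=1$ if there is none. Put $\bar\xi_t=\xi^\circ(s,x)$ during a regular cycle started at $(s,x)$, and $\bar\xi_t=0$ at other times. Before $\zeta$, those other times have total length at most $2L^{-1/7}$.

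Let $\mathcal N$ be the number of regular cycles started before $\zeta$. Their total duration is at most $1$, and each has conditional mean duration at least $c\ell$. Hence $\E\mathcal N\le C/\ell$. By Lemma~\ref{lem:short}, the probability of an interruption by abort tends to zero, and
\begin{equation}\label{eq:ui}
\E\int_0^\zeta|\xi_t|^{5/4}\dif t\le C .
\end{equation}

\paragraph{Averaging.}
We claim that
\begin{equation}\label{eq:avg}
\sup_{t\le\zeta}\Big|\int_0^t(\xi_s-\bar\xi_s)\dif s\Big|=o_P(1).
\end{equation}
Let $\psi(y)=y\min(1,B/|y|)$. By~\eqref{eq:ui}, replacing the integrand by $\psi(\xi-\bar\xi)$ costs at most $CB^{-1/4}$ in mean. By Lemma~\ref{lem:sym}, the conditional means of the cycle contributions then have absolute values summing to $\ell\mathcal N\cdot o(1)$. The centered contributions form a martingale of variance at most $CB^2\ell^2\E\mathcal N\to0$. An unfinished cycle and the times outside regular cycles contribute $O(BL^{-1/7})$. Apply Doob's inequality, let $L\to\infty$, and then let $B\to\infty$. This proves~\eqref{eq:avg}.

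\paragraph{Lineages.}
By~\eqref{eq:gap} and~\eqref{eq:nu}, the number $\nu_{\rm tot}$ of resamplings up to $\zeta$ is $O_P(L^{6/7})$. For a local $f$, let $m_{k,i}$ be the oscillation of $M^{f,i}$ on the $k$-th interval between resamplings. Doob's inequality gives $\E\sum_{k,i}m_{k,i}^2\le CL$. Uniformly over lineages and subintervals of $[0,\zeta]$, the martingale part of~\eqref{eq:ito} is therefore at most
\begin{equation}\label{eq:mart}
\sum_k\max_im_{k,i}\le\Big((\nu_{\rm tot}+1)\sum_{k,i}m_{k,i}^2\Big)^{1/2}=O_P(L^{13/14})=o_P(\eps L).
\end{equation}
Combine this with~\eqref{eq:ui} and H\"older's inequality. Uniformly over lineages $X$ and times $s\le t\le\zeta$,
\begin{equation}\label{eq:mod}
L^{-1}|f_t(X_t)-f_s(X_s)|\le O_P(1)(t-s)^{1/5}+o_P(1).
\end{equation}

Now fix $t$, and apply~\eqref{eq:ito} and~\eqref{eq:mart} to the local function $u_s=P_{s,t}f_t$. By McDiarmid's inequality, $u_0(X_0^i)=\rho_t(f_t)+O_P(\sqrt L)$. On $\{t\le\zeta\}$, every lineage therefore satisfies
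\[
f_t(X_t)-\rho_t(f_t)=\eps\int_0^t\xi_s\cdot\gR u_s(X_s)\dif s+o_P(\eps L).
\]
The function $\gR u$ is local, so it obeys~\eqref{eq:mod}. Approximate $s\mapsto\gR u_s(X_s)$ by a step function on a fixed grid. Apply~\eqref{eq:avg} on each step, use~\eqref{eq:ui} for the approximation error, and refine the grid. This replaces $\xi$ by $\bar\xi$ at a cost of $o_P(\eps L)$. Thus, on $\{t\le\zeta\}$,
\begin{equation}\label{eq:volterra}
\max_i|f_t(X^i_t)-\rho_t(f_t)|\le C\eps L\int_0^t|\bar\xi_s|\dif s+o_P(\eps L),
\end{equation}
where $C$ does not depend on $t$.

\paragraph{Closing the loop.}
Define the bounded quantity
\[
E_t=L^{-1}\max_i\sup_{\theta\in\Theta}\big\|\Gamma_t^\theta(F_t)(X_t^i)-\rho_t(\Gamma_t^\theta(F_t))\big\|.
\]
It is controlled by the deviations of finitely many local functions. The means of these functions under $\rho_t$ have time derivative $O(L)$. Rule (ii) and the first condition in~\eqref{eq:dir} therefore give $|\bar\xi_t|\le CE_t+o(1)$ for $t<\zeta$.

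Let $\phi(t)=\limsup_L\E[E_t;\,t\le\zeta]$. By~\eqref{eq:volterra}, boundedness and the reverse Fatou lemma, $\phi(t)\le C\int_0^t\phi$. Hence $\phi=0$. Compare each particle with its ancestor at the preceding point of a fixed grid, and use~\eqref{eq:mod}. This gives $\sup_{t\le\zeta}E_t=o_P(1)$.

By the second condition in~\eqref{eq:dir}, a non-elliptic start at time $\zeta$ would require $E_\zeta\ge\kappa/2$. So with probability tending to one, the run is not interrupted. It follows that $\int_0^1|\bar\xi|=o_P(1)$. Now~\eqref{eq:avg} gives~\eqref{eq:main1}, and~\eqref{eq:volterra} at $t=1$ gives~\eqref{eq:main2}. This proves Theorem~\ref{thm:main}. \hfill$\square$

\begin{proof}[Proof of Corollary~\ref{cor:one}]
Let $(t,x)$ be elliptic. In (C), $\mathsf T_{t,x}(\theta')=\theta^\star_t+\xi^\circ(t,x)$ for every $\theta'$. In (D), the first application of $\mathsf T_{t,x}$ gives $\theta_t^\star+O(\eps)$, and the second gives $\theta_t^\star+\eps\xi^\circ(t,x)+O(\eps^2)$.

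Let $\zeta$ be the first time at which $E_t\ge\kappa/2$, capped at $1$. Before $\zeta$ the state is elliptic, so $|\xi_t|\le CE_t+o(1)$. There is no resampling, and~\eqref{eq:ui} and~\eqref{eq:avg} hold with $\bar\xi=\xi$. The arguments under ``Lineages'' and ``Closing the loop'' now apply unchanged.
\end{proof}

\section{Proof of Theorem~\ref{thm:grid}}\label{app:grid}

\paragraph{Gaussian limits.}
At time $0$, reveal the independent coordinates of one particle in order. The Doob martingale of $F_0$ has bounded increments. By locality of the second differences, its bracket changes by $O(1)$ when one coordinate changes. The bracket is thus within $O_P(\sqrt L)$ of its mean $\Cov_{q_0}(F_0)$. Along subsequences, $L^{-1/2}(F_0-q_0(F_0))$ therefore converges to a nondegenerate Gaussian.

Now suppose that step $k-1$ resampled all particles to a state $x$. Let $\gL$, $\Gamma$ and $P_s=e^{s\gL}$ refer to the generator used in that step, and write $F=F_{t_k}$. Given the past, the particles at time $t_k$ are independent and have equal weights. For each one, $P_{h-s}F(X_s)$ is a martingale with bounded jumps and bracket
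\[
\int_0^h\Gamma(P_{h-s}F)(X_s)\dif s .
\]
By Lemma~\ref{lem:local}, the integrand is a local function of $X_s$. The same martingale representation shows that its variance is $O(L)$. Its mean is $\Gamma(F)(x)+O(hL)$, because $\nabla_eP_{h-s}F=\nabla_eF+O(h)$ and $\gL f=O(L)$ for local $f$. Along subsequences, the centered vectors $L^{-1/2}F(X^i_{t_k})$ therefore converge to independent Gaussians. Their covariance is a limit of
\begin{equation}\label{eq:cov}
h\big(L^{-1}\Gamma(F)(x)+O(h)\big).
\end{equation}
We have $\Gamma(F)(x)\succeq(\kappa-Ch)LI$, so this covariance is nondegenerate for small $h$. The argument applies to every sequence of states $x$ and coefficients $\hth_{k-1}$.

\paragraph{Collapse.}
Write the limiting data as $y\in\R^N$ for $g^0$ and $d\in\R^{N\times J}$ for $D$. Let $\mathcal V$ be the span of the constant vector and the columns of $d$. The centered fitted residual is a continuous function of the data. Its component in $\mathcal V$ depends only on $d$ and on the projection of $y$ onto $\mathcal V$. Given these, its component in $\mathcal V^\perp$ is a nondegenerate Gaussian on $\mathcal V^\perp$.

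Since $N\ge J+2$, almost surely no difference of two standard basis vectors lies in $\mathcal V$. The coordinates of the residual are therefore almost surely distinct. Up to a common constant, the log-weights are $h\sqrt L$ times the rescaled residuals. So the largest weight tends to one in probability, and resampling is triggered because $\tau N>1$. The other particles have $N(1-\max_iw_i)\to0$ expected offspring. Induction over the finitely many steps proves (a).

\paragraph{The objective.}
The empirical covariance of $N$ standard Gaussian vectors in $\R^{J+1}$ has mean squared distance at most $C/N$ from the identity. By Markov's inequality, it is within $\eta/2$ of the identity with probability at least $1-C/(N\eta^2)$. Apply this to the whitened limit vectors and combine it with~\eqref{eq:cov}. Evaluating the resulting matrix inequalities at the vectors $(1,\theta)$ proves (b). \hfill$\square$

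\end{document}
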